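\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tm}{\operatorname{tm}}
\newcommand{\PS}{\Psi_{\mathrm S}}
\newcommand{\PM}{\Psi_{\mathrm M}}

\title{Monotone Summands Are Easier Than a Monotone Sum:\\ Randomized Complexity of Inclusion Problems with a Sum of H\"older Continuous Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
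\maketitle

\begin{abstract}
We study the inclusion $0\in\sum_{i=1}^NF_i(x)+G(x)$, where $G$ is maximally monotone, each $F_i$ is $\alpha$-H\"older continuous with constant $L/N$, and a solution lies within distance $D$ of the starting point. One oracle call evaluates a single $F_i$ or a resolvent of $G$. For every budget $K\geq C_\alpha N\ln(2N)$, we determine the best dimension-free bound on the expected residual of a randomized method, up to factors depending only on $\alpha$. It is $LD^\alpha N^{\alpha/2}K^{-(1+\alpha)/2}$ if only the whole operator is monotone, and $LD^\alpha(K^{-(1+\alpha)/2}+\sqrt N/K)$ if every summand is monotone. The two rates agree for Lipschitz operators. For every $0<\alpha<1$ they separate, and at high accuracy $N$ monotone summands can be handled with the same order of evaluations in total as a single operator. The upper bounds extend to summands with different exponents and constants. The lower bounds hold for all randomized methods in sufficiently high dimension, already for $G=0$.
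\end{abstract}

\section{Introduction}

We work in a real Hilbert space $\mathcal H$ and seek a solution of
\begin{equation}
0\in T(x):=F(x)+G(x),\qquad F=\sum_{i=1}^NF_i.
\label{eq:main}
\end{equation}
Here $G:\mathcal H\to2^{\mathcal H}$ is maximally monotone, and the operators $F_i:\mathcal H\to\mathcal H$ satisfy
\begin{equation}
\norm{F_i(x)-F_i(y)}\leq L_i\norm{x-y}^{\alpha_i},\qquad\forall x,y\in\mathcal H,
\label{eq:holder}
\end{equation}
with $L_i>0$ and $\alpha_i\in(0,1]$. We are given a point $x_0$ and a number $D>0$ such that some solution lies within distance $D$ of $x_0$. Monotonicity can be imposed on \eqref{eq:main} in two ways.
\begin{itemize}
\item[(S)] \emph{Monotone sum:} the operator $T$ is monotone.
\item[(M)] \emph{Monotone summands:} every $F_i$ is monotone.
\end{itemize}
Condition (S) is the assumption of Zhang \cite{zhang26}, whose paper is our starting point. Condition (M) is stronger, and it holds in many applications.

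\begin{example}[Finite-Sum Minimax Problem]
Consider $\min_{u\in\mathcal U}\max_{v\in\mathcal V}\sum_if_i(u,v)$, where $\mathcal U,\mathcal V$ are nonempty closed convex sets and each $f_i$ is differentiable and convex--concave. The optimality condition is \eqref{eq:main}, with $F_i=(\nabla_uf_i,-\nabla_vf_i)$ and $G$ the normal cone of $\mathcal U\times\mathcal V$, and (M) holds. A loss $|\inner{a_i,u}-b_i|^p$ with $1<p<2$ gives a summand with H\"older exponent $p-1$. Since $N$ is the number of data points, the natural unit of cost is one evaluation of one $F_i$.
\end{example}

We first recall the Lipschitz case. Tseng's splitting method \cite{tseng00} solves \eqref{eq:main} with two evaluations of $F$ per iteration. Anchoring makes the residual $\dist(0,T(x_k))$ decrease like $1/k$ \cite{yoon21,lee21,cai24}. These methods evaluate all $N$ summands at every iteration. Variance reduction avoids this \cite{bach16,carmon19,alacaoglu22}. When $L_i=L/N$, it reaches residual $\varepsilon$ with $O(N+\sqrt NLD/\varepsilon)$ evaluations, up to logarithms \cite{xcai24}; see also \cite{zhou26}. Lower bounds of this order for the duality gap, under a mean-square Lipschitz condition and for methods obeying a span restriction, are proved in \cite{han24}. The upper bounds in \cite{alacaoglu22,xcai24} do not need the summands to be monotone, so this theory suggests that the distinction between (S) and (M) does not matter.

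Less is known under H\"older continuity. For one operator, mirror-prox reduces the gap function at the rate $k^{-(1+\alpha)/2}$ \cite{nemirovski04,stonyakin22}. Residual bounds for the extra-gradient method appear in \cite{dang15}. For problem \eqref{eq:main} under (S), with $\alpha=\min_i\alpha_i$, Zhang \cite{zhang26} bounds the squared residual by $O(k^{-\alpha}\ln k)$ for the best iterate of Tseng's method. When $\alpha>1/3$, the same paper obtains $O(k^{-(3\alpha-1)}\ln k)$ for two anchored variants. Here $k$ counts passes over all summands. Nguyen and Gasnikov \cite{nguyen26} evaluate H\"older gradients and Lipschitz monotone operators at separate frequencies, with constants that grow with the number of summands. Variance reduction for convex functions with H\"older gradients is studied in \cite{rodomanov24}. These works leave open how the cost of solving \eqref{eq:main} depends on $N$ when $\alpha<1$.

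\subsection{Our Contributions}

An \emph{oracle call} returns either one value $F_i(x)$ or one resolvent $J_{sG}(x):=(I+sG)^{-1}(x)$, for an index $i$, a step $s>0$ and a point $x$ chosen by the method. Methods know $L_i,\alpha_i,D$ and the budget $K$. They may be randomized, and their queries and output $y$ may be arbitrary measurable functions of the earlier answers. Let $\mathcal R_{\mathrm S}(K)$ and $\mathcal R_{\mathrm M}(K)$ denote
\[
\sup_{\mathcal H}\ \inf_{\text{methods with $K$ calls}}\ \sup_{\text{problems}}\ \Ex\dist(0,T(y))
\]
under (S) and under (M), respectively.

\begin{theorem}
\label{thm:main}
Let $\alpha_i=\alpha\in(0,1]$ and $L_i=L/N$ for all $i$. There is a constant $C_\alpha$ such that, for all $N\geq1$ and $K\geq C_\alpha N\ln(2N)$,
\[
\mathcal R_{\mathrm S}(K)\asymp LD^\alpha\,\frac{N^{\alpha/2}}{K^{(1+\alpha)/2}},
\qquad
\mathcal R_{\mathrm M}(K)\asymp LD^\alpha\left(\frac1{K^{(1+\alpha)/2}}+\frac{\sqrt N}K\right).
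\]
The implied constants depend only on $\alpha$.
\end{theorem}

Put $Z=LD^\alpha/\varepsilon$. When $Z$ exceeds a suitable multiple of $\sqrt N\ln(2N)$, the theorem says that the number of calls needed for expected residual $\varepsilon$ is
\[
\Theta\bigl(N^{\frac\alpha{1+\alpha}}Z^{\frac2{1+\alpha}}\bigr)\quad\text{under (S)},\qquad
\Theta\bigl(Z^{\frac2{1+\alpha}}+\sqrt N\,Z\bigr)\quad\text{under (M)}.
\]

\begin{remark}
For $\alpha=1$ the two complexities agree. For $0<\alpha<1$ and $\varepsilon\to0$, their ratio is of order $N^{\alpha/(1+\alpha)}$, and the leading term under (M) does not contain $N$. Evaluating a single summand is then as useful as evaluating the whole sum, up to a constant factor.
\end{remark}

\begin{remark}
Under the assumptions of \cite{zhang26}, and with work equal to $k=K/N$ passes, our bound on the mean squared residual is of order $L^2D^{2\alpha}N^{-1}k^{-(1+\alpha)}$. It holds for every $\alpha\in(0,1]$. The exponent of $k$ corresponds to the one known for the gap function, and the main content of Theorem~\ref{thm:main} is the dependence on $N$.
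\end{remark}

Theorem~\ref{thm:upper} gives upper bounds for arbitrary $L_i$ and $\alpha_i$. Under (M), Theorem~\ref{thm:lowerM} shows that the H\"older term of this general bound is sharp, and that the remaining term is sharp up to $(1+\ln N)^{3/2}$.

The separation has two ingredients. The first is a method for (M) in which the sampling variance cancels in a Lyapunov function (Section~\ref{sec:M}). The number of summands enters only through the initial error, which is measured at the largest length scale. At that scale the ratio $L_it^{\alpha_i}/t$ is smallest. The second is a hard problem for (S), built from a chain of second-order cones. In it, each of about $K/N$ levels remains hidden until a quarter of the summands have been queried at the preceding level (Section~\ref{sec:lowerS}).

\subsection{Preliminaries}

An operator $A$ is $\mu$-strongly monotone if $\inner{u-v,x-y}\geq\mu\norm{x-y}^2$ whenever $u\in A(x)$ and $v\in A(y)$; the case $\mu=0$ is monotonicity. The resolvents of a maximally monotone operator are everywhere defined and firmly nonexpansive, and its graph is closed \cite{bauschke17}. The letters $c,C$ without subscripts denote positive absolute constants. We write $\alpha=\min_i\alpha_i$ and
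\[
\omega_i(t)=L_it^{\alpha_i},\qquad\omega=\sum_i\omega_i,\qquad
\sigma=\Bigl(\sum_i\omega_i^2\Bigr)^{1/2},\qquad
\Omega=\Bigl(\sum_i\omega_i^{2/3}\Bigr)^{3/2}.
\]
Then $\omega\leq\Omega$ and $\omega\leq\sqrt N\sigma$. Each of these functions $\varphi$ satisfies
\begin{equation}
\varphi(t)\leq\frac{\varphi(r)}r\max\{t,r\},\qquad\forall t\geq0,\ r>0.
\label{eq:concave}
\end{equation}
Our rates are expressed through
\begin{equation}
\PS(r,n)=\sqrt{\frac Nn}\,\sigma\Bigl(r\sqrt{\frac Nn}\Bigr),\qquad
\PM(r,n)=\frac1{\sqrt n}\,\omega\Bigl(\frac r{\sqrt n}\Bigr)+\frac{\Omega(r)}n.
\label{eq:psi}
\end{equation}
For $x\in\mathcal H$ and $s>0$, a forward--backward step produces
\begin{equation}
y=J_{sG}(x-sF(x)),\qquad v=\frac{x-y}s+F(y)-F(x)\in T(y).
\label{eq:fb}
\end{equation}

\begin{lemma}
\label{lem:prelim}
Assume \textup{(S)}. Then $T$ is maximally monotone. Moreover, if $0\in T(x^*)$, $r>0$, $s=r/\omega(r)$ and $t=\max\{\norm{x-x^*},r\}$, then the pair \eqref{eq:fb} satisfies $\norm{y-x}\leq3t$ and $\norm v\leq6\omega(r)t/r$.
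\end{lemma}
\begin{proof}
Let $(x,u)$ be monotonically related to the graph of $T$. Subtracting $u$ from $F$, we may assume $u=0$. Take $y,v$ from \eqref{eq:fb} and put $\ell=\norm{y-x}$. The inequality $\inner{v,y-x}\geq0$ gives $\ell\leq s\omega(\ell)\leq s\omega(1)\max\{\ell,1\}$. As $s\to0$, it follows that $\ell\to0$ and $\norm v\leq2\omega(\ell)\to0$. The graph of $T$ is closed, so $0\in T(x)$. This proves maximality.

For the second claim, $x^*=J_{sG}(x^*-sF(x^*))$. Hence $\norm{y-x^*}\leq t+s\omega(t)\leq2t$ by \eqref{eq:concave}. Therefore $\norm{y-x}\leq3t$ and $\norm v\leq3t/s+\omega(3t)\leq6t/s$.
\end{proof}

\section{Variance-Reduced Tseng's Splitting Method}
\label{sec:S}

In this section and the next, we show how to reduce the distance to the solution of a strongly monotone problem by a constant factor. Under (S) we use Algorithm~\ref{al:S}.

\begin{algorithm}[ht]
\caption{Variance-Reduced Tseng's Splitting Method}
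\label{al:S}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $r>0$, a multiple $n$ of $N$.
\State $w_0=x_0$, $p=1/N$, $s=r/(12n\PS(r,n))$.
\For{$l=0,\dots,n/N-1$}
\State Evaluate $F_1(w_l),\dots,F_N(w_l)$.
\For{$k=lN,\dots,(l+1)N-1$}
\State $\tilde x_k=(1-p)x_k+pw_l$, \quad $y_{k+1}=J_{sG}(\tilde x_k-sF(w_l))$.
\State Draw $i$ uniformly from $\{1,\dots,N\}$.
\State $x_{k+1}=y_{k+1}-sN\bigl(F_i(y_{k+1})-F_i(w_l)\bigr)$.
\EndFor
\State $w_{l+1}=p\,(x_{lN+1}+\dots+x_{(l+1)N})$.
\EndFor
\State \Return the mean $\bar x$ of $w_0,\dots,w_{n/N-1}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
This is the forward--backward--forward method of Alacaoglu and Malitsky \cite{alacaoglu22}, with a deterministic update of the reference point. The proof below adapts their argument to \eqref{eq:holder}.
\end{remark}

\begin{lemma}
\label{lem:S}
Let $n\geq256N$ and $\mu=384\PS(r,n)/r$. If $T$ is $\mu$-strongly monotone with zero $x^*$, then Algorithm~\ref{al:S} makes at most $4n$ oracle calls, and
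\begin{equation}
\Ex\norm{\bar x-x^*}^2\leq\tfrac18\max\{\norm{x_0-x^*},r\}^2.
\label{eq:contract}
\end{equation}
\end{lemma}
\begin{proof}
The count of calls is immediate. Put $\tau=r\sqrt{N/n}$. The parameters satisfy $sN\sigma(\tau)=\tau/12$ and $ns\mu=32$.

Fix $k$, write $y=y_{k+1}$ and $w=w_l$, and let $\Ex_k$ denote expectation over the current index. For $\hat v=(\tilde x_k-x_{k+1})/s$ we have the identity
\[
\norm{x_{k+1}-x^*}^2=\norm{\tilde x_k-x^*}^2-\norm{\tilde x_k-y}^2+\norm{x_{k+1}-y}^2-2s\inner{\hat v,y-x^*}.
\]
The point $y$ does not depend on the index, and $\Ex_k\hat v=(\tilde x_k-y)/s-F(w)+F(y)\in T(y)$. The difference of the first two terms on the right is affine in $\tilde x_k$. By \eqref{eq:concave},
\[
\Ex_k\norm{x_{k+1}-y}^2\leq s^2N\sigma(\norm{y-w})^2\leq\frac p2\bigl(\norm{y-w}^2+\tau^2\bigr).
\]
Combining these facts, and then using $2s\mu\leq p/2$, gives
\begin{align*}
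\Ex_k\norm{x_{k+1}-x^*}^2
&\leq(1-p)\norm{x_k-x^*}^2+p\norm{w-x^*}^2-\frac p2\norm{y-w}^2-2s\mu\norm{y-x^*}^2+\frac{p\tau^2}2\\
&\leq(1-p)\norm{x_k-x^*}^2+(p-s\mu)\norm{w-x^*}^2+\frac{p\tau^2}2.
\end{align*}
Let $\E(l)=(1-p)\norm{x_{lN}-x^*}^2+\norm{w_l-x^*}^2$. Summing over the inner loop and applying Jensen's inequality to $w_{l+1}$, we get
\[
\Ex\,\E(l+1)\leq\Ex\,\E(l)-Ns\mu\,\Ex\norm{w_l-x^*}^2+\tau^2/2.
\]
A second summation yields $32\,\Ex\norm{\bar x-x^*}^2\leq2\norm{x_0-x^*}^2+r^2/2$, which implies \eqref{eq:contract}.
\end{proof}

\section{Tseng's Splitting Method with Stored Operator Values}
\label{sec:M}

Under (M) a longer step is possible. Algorithm~\ref{al:M} treats $G$ as summand number $0$ and stores one vector $g^i$ for each summand. An iteration either evaluates one resolvent or evaluates one $F_i$ twice. Given $r$ and $n$, the parameters are
\begin{equation}
\tau=\frac r{\sqrt n},\quad s=\frac r{12n\PM(r,n)},\quad p_0=\frac12,\quad
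p_i=\frac14\left(\frac{\omega_i(\tau)}{\omega(\tau)}+\frac{\omega_i(r)^{2/3}}{\Omega(r)^{2/3}}\right)\ \ (i\geq1),
\label{eq:param}
\end{equation}
and $s_i=s/p_i$ for $0\leq i\leq N$. The numbers $p_i$ sum to one.

\begin{algorithm}[ht]
\caption{Tseng's Splitting Method with Stored Operator Values}
\label{al:M}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $r>0$, $n$.
\State $g_0^i=F_i(x_0)$ for $1\leq i\leq N$, \quad $g_0^0=-F(x_0)$.
\For{$k=0,\dots,n-1$}
\State Draw $i\in\{0,\dots,N\}$ with probability $p_i$, and set $u=x_k-s\sum_{j=0}^Ng_k^j+s_ig_k^i$.
\If{$i=0$}
\State $y=J_{s_0G}(u)$, \quad $a=b=(u-y)/s_0$.
\Else
\State $a=F_i(x_k)$, \quad $y=u-s_ia$, \quad $b=F_i(y)$.
\EndIf
\State $\hat x=y-s_i(b-a)$.
\State $x_{k+1}=\frac12(x_k+\hat x)$, \quad $g_{k+1}^i=\frac12(g_k^i+a)$, \quad $g_{k+1}^j=g_k^j$ for $j\neq i$.
\EndFor
\State \Return the mean $\bar x$ of $x_0,\dots,x_{n-1}$.
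\end{algorithmic}
\end{algorithm}

\begin{remark}
If line 8 were an exact resolvent step and the averaging in line 11 were omitted, this would be a version of Defazio's Point-SAGA \cite{defazio16}, whose Lyapunov function we also use. We replace the resolvent by an extra-gradient step, in the spirit of Solodov and Svaiter \cite{solodov99}. Both evaluations use the same sample, as in \cite{mishchenko20}. The averaging creates a negative term that absorbs the resulting error.
\end{remark}

Let $x^*$ solve \eqref{eq:main}. Put $g_*^i=F_i(x^*)$ for $i\geq1$ and $g_*^0=-F(x^*)\in G(x^*)$, so that $\sum_{i=0}^Ng_*^i=0$. The Lyapunov function is
\begin{equation}
\E(k):=\norm{x_k-x^*}^2+\sum_{i=0}^Ns_i^2\norm{g_k^i-g_*^i}^2.
\label{eq:lyap}
\end{equation}

\begin{lemma}
\label{lem:descent}
Assume \textup{(M)}, and let $G$ be $\mu$-strongly monotone with $s\mu\leq1/8$. Then
\[
\Ex_k\,\E(k+1)\leq\E(k)-\frac{s\mu}2\norm{x_k-x^*}^2+\frac{\tau^2}{36}.
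\]
\end{lemma}
\begin{proof}
\emph{Step 1: the variance cancels.} Put $\Delta_j=g_k^j-g_*^j$ and
\[
X=u-x^*-s_ig_*^i=x_k-x^*+s_i\Delta_i-s\sum_j\Delta_j,\qquad Y=y-x^*,\qquad W=s_i(b-g_*^i).
\]
Since $\Ex_k[s_i\Delta_i]=s\sum_j\Delta_j$,
\begin{equation}
\Ex_k\norm X^2\leq\norm{x_k-x^*}^2+\sum_jp_js_j^2\norm{\Delta_j}^2.
\label{eq:variance}
\end{equation}
In both branches of the algorithm, $y=u-s_ia$ and $\hat x=u-s_ib$. Hence
\[
\hat x-x^*=X-W,\qquad s_i(a-g_*^i)=X-Y,\qquad\hat x-y=X-Y-W.
\]
Expanding the squares gives
\[
\norm{\hat x-x^*}^2+s_i^2\norm{a-g_*^i}^2=\norm X^2+\norm{\hat x-y}^2-2\inner{Y,W}.
\]
Let $\hat\E$ be the value of \eqref{eq:lyap} after $x_k$ is replaced by $\hat x$ and $g_k^i$ by $a$. The replacement removes the term $s_i^2\norm{\Delta_i}^2$, whose expectation is exactly the sum in \eqref{eq:variance}. Therefore
\[
\Ex_k\hat\E\leq\E(k)+\Ex_k\bigl[\norm{\hat x-y}^2-2\inner{Y,W}\bigr].
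\]

\emph{Step 2: the effect of averaging.} The parallelogram law gives $\E(k+1)\leq\frac12\E(k)+\frac12\hat\E-\frac14\norm{\hat x-x_k}^2$. Thus $\Ex_k\E(k+1)\leq\E(k)+\Ex_k\xi$, where
\[
\xi=\tfrac12\norm{\hat x-y}^2-\tfrac14\norm{\hat x-x_k}^2-\inner{Y,W}.
\]

\emph{Step 3: the bound on $\xi$.} Suppose $i\geq1$. Monotonicity of $F_i$ gives $\inner{Y,W}\geq0$. By \eqref{eq:psi} and \eqref{eq:param}, $s_i\omega_i(\tau)\leq4s\omega(\tau)\leq\tau/3$, so
\[
\norm{\hat x-y}=s_i\norm{F_i(y)-F_i(x_k)}\leq\tfrac13\max\{\norm{y-x_k},\tau\}.
\]
If $\norm{y-x_k}\geq\tau$, then $\norm{\hat x-x_k}\geq2\norm{\hat x-y}$ and $\xi\leq0$. Otherwise $\xi\leq\tau^2/18$.

Suppose $i=0$. Then $\hat x=y$, $b\in G(y)$ and $s_0=2s$. Since $2s\mu\leq1/4$,
\[
\xi\leq-\tfrac14\norm{y-x_k}^2-2s\mu\norm{y-x^*}^2\leq-s\mu\norm{x_k-x^*}^2.
\]
Each of the two cases has probability $1/2$, and the lemma follows.
\end{proof}

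\begin{lemma}
\label{lem:M}
Let $n\geq256N$ and $\mu=384\PM(r,n)/r$. If \textup{(M)} holds and $G$ is $\mu$-strongly monotone, then Algorithm~\ref{al:M} makes at most $4n$ oracle calls, and its output satisfies \eqref{eq:contract}.
\end{lemma}
\begin{proof}
There are at most $N+2n$ calls. We have $ns\mu=32$, so $s\mu\leq1/8$. Let $t=\max\{\norm{x_0-x^*},r\}$. By \eqref{eq:concave} and \eqref{eq:param},
\[
\E(0)\leq t^2+\frac{s^2t^2}{r^2}\Bigl(4\omega(r)^2+\sum_{i\geq1}\frac{\omega_i(r)^2}{p_i^2}\Bigr)
\leq t^2+\frac{20s^2\Omega(r)^2}{r^2}\,t^2\leq\Bigl(1+\frac{20}{144}\Bigr)t^2.
\]
Summing Lemma~\ref{lem:descent} over $k$ gives $16\,\Ex\norm{\bar x-x^*}^2\leq\E(0)+r^2/36\leq2t^2$.
\end{proof}

\section{Acceleration by Recursive Regularization}

To turn \eqref{eq:contract} into a residual bound, we use the recursive regularization of Allen-Zhu \cite{allenzhu18}; see \cite{chenluo24} for minimax problems. In Algorithm~\ref{al:outer}, the inner method is Algorithm~\ref{al:S} with $\Psi=\PS$ under (S), and Algorithm~\ref{al:M} with $\Psi=\PM$ under (M). Each $G_j$ is the sum of $G$, a positive multiple of the identity and a constant. Its resolvent therefore costs one oracle call.

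\begin{algorithm}[ht]
\caption{Recursively Regularized Splitting Method}
\label{al:outer}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $D$, $K$.
\State $z_0=x_0$, $G_{-1}=G$, $J=\lceil\alpha^{-1}\log_2K\rceil$, $\beta=(1-2^{-\alpha/2})/8$, $r_j=2^{-j}D$.
\For{$j=0,\dots,J-1$}
\State Let $n_j$ be the least multiple of $N$ with $n_j\geq256N+\beta2^{-\alpha j/2}K$.
\State $\mu_j=384\Psi(r_j,n_j)/r_j$, \quad $G_j=G_{j-1}+\mu_j(\,\cdot-z_j)$.
\State Run the inner method on $F+G_j$ with input $(z_j,r_j,n_j)$, and call its output $z_{j+1}$.
\EndFor
\State \Return $y=J_{sG_{J-1}}(z_J-sF(z_J))$ with $s=r_J/\omega(r_J)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence Rate]
\label{thm:upper}
Let the $F_i$ satisfy \eqref{eq:holder}, let $G$ be maximally monotone, and let a solution lie within distance $D$ of $x_0$. There is a constant $C_\alpha$ such that, for $K\geq C_\alpha N\ln(2N)$, Algorithm~\ref{al:outer} makes at most $K$ oracle calls. Under \textup{(S)},
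\[
\Bigl(\Ex\dist(0,T(y))^2\Bigr)^{1/2}\leq\frac C{\alpha^2}\left(\sum_{i=1}^NL_i^2D^{2\alpha_i}\Bigl(\frac NK\Bigr)^{1+\alpha_i}\right)^{1/2}.
\]
Under \textup{(M)},
\[
\Bigl(\Ex\dist(0,T(y))^2\Bigr)^{1/2}\leq\frac C{\alpha^2}\left(\sum_{i=1}^N\frac{L_iD^{\alpha_i}}{K^{(1+\alpha_i)/2}}+\frac1K\Bigl(\sum_{i=1}^N(L_iD^{\alpha_i})^{2/3}\Bigr)^{3/2}\right).
\]
\end{theorem}
\begin{proof}
The number of calls is at most $4\sum_jn_j+N+1\leq K/2+1030NJ$. This is at most $K$ when $C_\alpha$ is large enough. Both right-hand sides equal $C\alpha^{-2}\Psi(D,K)$, so we treat the two cases together. Write $\norm X_{L^2}=(\Ex\norm X^2)^{1/2}$ and $T_j=F+G_j$.

Let $x_{-1}^*$ be a solution with $\norm{x_0-x_{-1}^*}\leq D$. By Lemma~\ref{lem:prelim}, $T_{j-1}$ is maximally monotone. Hence $T_j$ has the unique zero $x_j^*=(I+\mu_j^{-1}T_{j-1})^{-1}(z_j)$. This resolvent is firmly nonexpansive and fixes $x_{j-1}^*$, so $\norm{z_j-x_j^*}\leq\norm{z_j-x_{j-1}^*}$. Applying \eqref{eq:contract} conditionally on the earlier stages gives
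\[
\Ex\norm{z_{j+1}-x_j^*}^2\leq\tfrac18\bigl(\Ex\norm{z_j-x_{j-1}^*}^2+r_j^2\bigr).
\]
By induction, $\norm{z_j-x_{j-1}^*}_{L^2}\leq r_j$ for $0\leq j\leq J$. In particular, $\norm{z_{j+1}-z_j}_{L^2}\leq\frac32r_j$.

Lemma~\ref{lem:prelim} now provides $v\in T_{J-1}(y)$ with $\norm v_{L^2}\leq9\omega(r_J)$ and $\norm{y-z_J}_{L^2}\leq5r_J$. It follows that $\norm{y-z_j}_{L^2}\leq5r_j$ for every $j$. Since $v-\sum_j\mu_j(y-z_j)\in T(y)$,
\[
\Bigl(\Ex\dist(0,T(y))^2\Bigr)^{1/2}\leq9\omega(r_J)+5\sum_{j<J}\mu_jr_j.
\]
By the choice of $J$, we have $\omega(r_J)\leq\omega(D)/K\leq\Psi(D,K)$. The function $\Psi$ decreases in its second argument, and $\Psi(\theta r,\vartheta n)\leq\theta^\alpha\vartheta^{-1}\Psi(r,n)$ for $\theta,\vartheta\in(0,1]$. Thus
\[
\mu_jr_j\leq384\,\beta^{-1}2^{-\alpha j/2}\,\Psi(D,K).
\]
Summing the geometric series and using $\beta\geq c\alpha$ completes the proof.
\end{proof}

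\section{Lower Bounds}

Throughout this section $\mathcal H=\R^d$, $G=0$ and $x_0=0$. We construct random problems such that, for every deterministic method, with probability at least $1/2$ the problem is admissible and the output has a large residual. By Fubini's theorem, every randomized method then has a large residual with probability at least $1/2$ on some fixed admissible problem. The constructions use $D=3$; the substitution $x\mapsto3x/D$ gives the general case.

\subsection{Localization}

The following device makes an operator globally H\"older continuous and makes distant queries useless. Put
\[
\chi(x)=\min\{1,(3-\norm x)_+\},\qquad R(x)=\min\{2,(\norm x-1)_+\}\frac x{\norm x},\qquad R(0)=0.
\]
The map $R$ is the gradient of a convex function. It is $1$-Lipschitz and bounded by $2$, so its $\alpha$-H\"older constant is at most $4$ for every $\alpha\in(0,1]$.

\begin{lemma}
\label{lem:cut}
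Let $0<\delta\leq1$. Suppose that, on the ball $\{\norm x\leq3\}$, the map $H$ is bounded by $h>0$ and is $(h/\delta)$-Lipschitz. Put $\tilde H=\chi H+2hR$.
\begin{itemize}
\item[\textup{(i)}] For every $\alpha\in(0,1]$, the $\alpha$-H\"older constant of $\chi H$ is at most $2h\delta^{-\alpha}$.
\item[\textup{(ii)}] $\tilde H$ has a zero of norm at most $3$. If $H$ is monotone, so is $\tilde H$.
\item[\textup{(iii)}] If $\norm y\geq2$, then $\|\tilde H(y)\|\geq h$. If $\norm y\leq2$ and $\norm{\bar x}\leq1$, then $3\|\tilde H(y)\|\geq\inner{H(y),y-\bar x}$.
\end{itemize}
\end{lemma}
\begin{proof}
The map $\chi H$ is bounded by $h$ and is $(2h/\delta)$-Lipschitz, which gives (i).

On the sphere of radius $3$ we have $\langle\tilde H(x),x\rangle>0$, so a zero exists by Brouwer's theorem. The Jacobian of the Lipschitz map $\tilde H$ equals $\chi H'+H\nabla\chi^\top+2hR'$ almost everywhere. The middle term has norm at most $h$ and vanishes outside the shell $2<\norm x<3$. On this shell $R'\succeq\frac12I$. This proves (ii).

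If $\norm y\geq2$, then $\norm{R(y)}\geq1$. If $\norm y\leq2$, then $\chi(y)=1$, $\inner{R(y),y-\bar x}\geq0$ and $\norm{y-\bar x}\leq3$. These facts give (iii).
\end{proof}

\subsection{Monotone Sum}
\label{sec:lowerS}

\begin{theorem}[Lower Bound under (S)]
\label{thm:lowerS}
Let $0<\alpha<1$ and $K\geq N$, and let $d$ be sufficiently large in terms of $\alpha,N,K$. For every randomized method with $K$ oracle calls there is a problem on $\R^d$ that satisfies \textup{(S)}, has $G=0$, $\alpha_i=\alpha$, $L_i=L/N$ and a solution of norm at most $D$, and for which
\[
\norm{F(y)}\geq cLD^\alpha N^{\alpha/2}K^{-(1+\alpha)/2}
\]
with probability at least $1/2$.
\end{theorem}

The hard operator is a nonsymmetric relative of the smoothed maximum used in convex minimization \cite{guzman15}. We hide it in random directions, following \cite{woodworth16}.

Fix an integer $m\geq2$. Put $\delta=1/(4\sqrt m)$, and let $\eta>0$ satisfy $(3m+1)\sqrt N\eta\leq\delta/2$. Write $z\in(\R^N)^m$ as $(z_1,\dots,z_m)$, and call $z_k=(z_{k,1},\dots,z_{k,N})$ its $k$th \emph{level}. Let $a=N^{-1/2}(1,\dots,1)\in\R^N$. For $v\in\R^N$, put $v^\parallel=\inner{a,v}$ and $v^\perp=v-v^\parallel a$. Define
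\begin{gather*}
\mathcal D=\Bigl\{g\in(\R^N)^m:\ \|g_k^\perp\|\leq g_k^\parallel\text{ for all }k,\quad\sum_kg_k^\parallel=1\Bigr\},\\
(Bg)_k=\delta\Bigl(\sum_{l<k}g_l^\parallel+\frac34g_k^\parallel\Bigr)a+\frac\delta4g_k^\perp,\qquad b_k=3k\sqrt N\eta\,a.
\end{gather*}
Let $g(z)$ be the solution $g\in\mathcal D$ of the variational inequality
\begin{equation}
\inner{Bg+b-z,\,g'-g}\geq0,\qquad\forall g'\in\mathcal D.
\label{eq:vi}
\end{equation}
The following properties are proved in Appendix~\ref{sec:A}.

\begin{proposition}
\label{prop:g}
The map $g$ is well defined, monotone, $(4/\delta)$-Lipschitz and bounded by $\sqrt2$. Moreover:
\begin{itemize}
\item[\textup{(i)}] Let $S\subset\{1,\dots,N\}$ with $|S|<N/4$. Suppose that $|z_{k,j}|\leq\eta$ for $j\notin S$, and that $|z_{l,j}|\leq\eta$ for all $l>k$ and all $j$. Then $g_l(z)=0$ for $l>k$, and the entries $g_{k,j}(z)$ with $j\notin S$ lie in an interval of length $8\eta/\delta$.
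\item[\textup{(ii)}] If $|z_{m,j}|\leq\eta$ for all $j$, then $\inner{g(z),z-\bar z}\geq\delta/2$, where $\bar z=-2\delta(a,\dots,a)$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lowerS}]
Take $m=\lfloor4K/N\rfloor+2\leq6K/N$.

\emph{Step 1: dividing $g$ among the summands.} For $v\in\R^N$, let $\tm(v)$ be the mean of the entries that remain after the $\lfloor N/4\rfloor$ largest and the $\lfloor N/4\rfloor$ smallest are discarded. Sorting is nonexpansive and at least $N/2$ entries remain, so $\tm$ is $\sqrt{2/N}$-Lipschitz. If fewer than $N/4$ entries of $v$ lie outside an interval, then $\tm(v)$ lies in that interval.

Define $t(z)\in(\R^N)^m$ by $t_{k,j}=\tm(g_k)$. Obtain $e(z)$ from $g-t$ by clipping each entry to $[-8\eta/\delta,8\eta/\delta]$. Let $P_i$ be the projection onto the coordinates $(1,i),\dots,(m,i)$, and put
\[
h_i=P_i(t+e)+\frac1N(g-t-e).
\]
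Then $\sum_ih_i=g$. Under the hypotheses of Proposition~\ref{prop:g}(i), all of $g,t,e$ vanish on the levels above $k$, and $(g-t-e)_{k,j}=0$ for $j\notin S$. Hence
\begin{equation}
h_i(z)\text{ is supported on the levels below $k$ and on the entries $(k,j)$ with }j\in S\cup\{i\}.
\label{eq:support}
\end{equation}

We also need to control the variation of $h_i$. As functions of $g$, the maps $P_it$ and $t$ vanish at $0$ and have Lipschitz constants $\sqrt{2/N}$ and $\sqrt2$. Therefore $P_it+(g-t)/N$ is bounded by $C/\sqrt N$ and is $C/(\delta\sqrt N)$-Lipschitz in $z$. The remaining part $(P_i-I/N)e$ of $h_i$ is bounded by $C\delta'/\delta$ and is $(C/\delta)$-Lipschitz, where $\delta'=\sqrt{Nm}\,\eta$. Since $\alpha<1$, we can choose $\eta$ so small that $(\delta')^{1-\alpha}/\delta\leq N^{-1/2}$.

\emph{Step 2: the random problem.} Let $U$ be the $d\times Nm$ matrix with independent columns $u_{k,j}\sim\mathcal N(0,I/d)$. Define
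\[
H(x)=Ug(U^\top x),\qquad\tilde H_i(x)=\chi(x)\,Uh_i(U^\top x)+\frac6NR(x).
\]
With probability tending to one as $d\to\infty$, all singular values of $U$ lie in $[1/2,2]$. On this event $\norm H\leq3$. By Lemma~\ref{lem:cut}(ii), the sum $\tilde H=\sum_i\tilde H_i=\chi H+6R$ is monotone and has a zero of norm at most $3$. Applying Lemma~\ref{lem:cut}(i) to the two parts of $h_i$ shows that each $\tilde H_i$ has $\alpha$-H\"older constant at most $CN^{-1/2}\delta^{-\alpha}$.

\emph{Step 3: each level takes $N/4$ queries.} We run a deterministic method against an auxiliary oracle. This oracle keeps a level $k$ and a set $S$, initially $k=1$ and $S=\emptyset$. On a query $(i,x)$ it reveals $U^\top x$ and the column $u_{k,i}$, and it adds $i$ to $S$. If now $|S|\geq N/4$, it reveals the rest of level $k$, increases $k$ by one and resets $S$ to $\emptyset$. It answers with $\tilde H_i(x)$, omitting from $Uh_i(U^\top x)$ the terms that belong to unrevealed columns. This answer is a function of the revealed data. After $K$ queries we have $k\leq1+4K/N<m$, so no column of level $m$ has been revealed.

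Append the output $y$ to the list of query points. Let $q_1,q_2,\dots$ be the vectors obtained from this list by the Gram--Schmidt process, skipping dependent points. Each $q_\ell$ is determined by the data revealed before the corresponding query. For a column $u$ that is still unrevealed, those data involve $u$ only through its inner products with $q_1,\dots,q_{\ell-1}$. Conditionally on them, $\inner{u,q_\ell}\sim\mathcal N(0,1/d)$.

The sum of $\inner{u,q_\ell}^2$ over all such pairs $(u,\ell)$ thus has expectation at most $Nm(K+1)/d$. By Markov's inequality, it is at most $\eta^2/9$ with probability tending to one, uniformly over the method. On this event, every query point or output $x$ with $\norm x\leq3$ satisfies $|\inner{u,x}|\leq\eta$ for all columns that were unrevealed when $x$ was chosen. The omitted terms then vanish by \eqref{eq:support}. They also vanish when $\norm x>3$, because $\chi(x)=0$. By induction on the queries, the auxiliary run coincides with the true run.

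\emph{Step 4: the residual.} For large $d$, the events of Steps 2 and 3 hold together with probability at least $1/2$. Since $\norm{\bar z}=1/2$, there is then a point $\bar x$ with $U^\top\bar x=\bar z$ and $\norm{\bar x}\leq1$. If $\norm y\leq2$, Proposition~\ref{prop:g}(ii) gives $\inner{H(y),y-\bar x}\geq\delta/2$. By Lemma~\ref{lem:cut}(iii), in all cases
\begin{equation}
\|\tilde H(y)\|\geq\delta/6.
\label{eq:resS}
\end{equation}
For a small absolute constant $c$, the operators $F_i(x)=cLD^\alpha N^{-1/2}\delta^\alpha\tilde H_i(3x/D)$ have H\"older constant at most $L/N$. Their sum satisfies $\norm{F(y)}\geq cLD^\alpha N^{-1/2}\delta^{1+\alpha}/6$. Since $\delta\geq\frac1{10}\sqrt{N/K}$, the theorem follows.
\end{proof}

\subsection{Monotone Summands}

\begin{theorem}[Lower Bound under (M)]
\label{thm:lowerM}
Let $L_i>0$ and $\alpha_i\in(0,1]$ be arbitrary, numbered so that $\omega_1(D)\geq\dots\geq\omega_N(D)$. Let $K\geq N$, and let $d$ be sufficiently large in terms of $N,K$. For every randomized method with $K$ oracle calls there is a problem on $\R^d$ that satisfies \eqref{eq:holder} and \textup{(M)}, has $G=0$ and a solution of norm at most $D$, and for which
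\[
\norm{F(y)}\geq c\left(\sum_{i=1}^N\frac{L_iD^{\alpha_i}}{K^{(1+\alpha_i)/2}}+\frac1K\max_{1\leq n\leq N}n^{3/2}\omega_n(D)\right)
\]
with probability at least $1/2$.
\end{theorem}

\begin{remark}
If $W$ denotes the maximum above, then $\omega_n(D)^{2/3}\leq W^{2/3}/n$. Hence $\Omega(D)\leq(1+\ln N)^{3/2}W$. When all $\omega_i(D)$ are equal, $\Omega(D)=W$.
\end{remark}

For the second term we use the conditioning argument for Gaussian matrices from \cite{simchowitz18}. We compare the matrices with shift operators, as in the Fock space model of free probability \cite{voiculescu91}.

\begin{proof}[Proof of Theorem~\ref{thm:lowerM}]
It suffices to construct one problem for each of the two terms.

\emph{Step 1: the first term.} Use the construction of Section~\ref{sec:lowerS} with a single summand. In this case $h_1=g$ and $e=0$, so the condition on $\eta$ that involved $\alpha$ is not needed. We obtain a monotone operator $\tilde H$ that satisfies \eqref{eq:resS} after $K$ queries, with $\delta\geq1/(10\sqrt K)$. Its $\alpha_i$-H\"older constant is at most $C\delta^{-\alpha_i}$ for every $i$. Put $F_i(x)=c\,\omega_i(\delta D)\tilde H(3x/D)$. These operators are admissible, and a query to any of them is a query to $\tilde H$. The residual is at least $c\,\delta\,\omega(\delta D)/6$, which gives the first term.

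\emph{Step 2: a random problem for the second term.} Fix $n\leq N$. Put
\[
m=\lceil11(K+n)/n\rceil+1,\qquad\delta=m^{-1/2},
\]
so that $12\leq m\leq24K/n$. Let $u_0$ be a fixed unit vector. Let $A_1,\dots,A_n$ be independent skew-symmetric $d\times d$ matrices whose entries above the diagonal are independent $\mathcal N(0,1/d)$ variables. Each $A_i$ has the law of $(X-X^\top)/\sqrt2$, where $X$ has independent $\mathcal N(0,1/d)$ entries. It is standard that $\norm X\to2$ in probability. Thus $\max_i\norm{A_i}\leq3$ with probability tending to one. Define
\[
H_i(x)=n^{-1/2}A_ix-\frac\delta nu_0,\qquad\tilde H_i=\chi H_i+\frac{20}{\sqrt n}R,\qquad H=\sum_{i\leq n}H_i.
\]
On the preceding event, Lemma~\ref{lem:cut} shows that each $\tilde H_i$ is monotone, with H\"older constant at most $C/\sqrt n$ for every exponent. The sum $\tilde H=\sum_i\tilde H_i$ has the form in that lemma with $h=10\sqrt n$.

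We shall show that $\|\tilde H(y)\|\geq\delta^2/6$ with probability tending to one. The second term then follows by taking $F_i(x)=c\sqrt n\,\omega_n(D)\tilde H_i(3x/D)$ for $i\leq n$ and $F_i=0$ for $i>n$.

\emph{Step 3: what the queries reveal.} We may answer a query $(i,x)$ with the product $A_ix$. We also query all $n$ matrices at the output $y$. Replace each query point by its normalized component orthogonal to the earlier query points for the same matrix, and drop the query if this component is zero. This leaves pairs $(i_t,q_t)$, $1\leq t\leq\nu$, with $\nu\leq K+n$. For each $i$, the vectors $q_t$ with $i_t=i$ are orthonormal, and their span $V_i$ contains $y$.

Let $\gamma_t$ be the component of $A_{i_t}q_t$ orthogonal to the vectors $q_s$ with $s\leq t$ and $i_s=i_t$. Given the history, the compressions of the $A_i$ to the orthogonal complements of their earlier query points are again independent Gaussian skew-symmetric matrices with variance $1/d$. This follows by induction from rotation invariance and the independence of the entries. Consequently, $\gamma_t$ is conditionally a centered Gaussian vector with covariance $I/d$ on a subspace of codimension at most $t$.

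Let $f_t$ be the normalized component of $\gamma_t$ orthogonal to $u_0,q_1,\dots,q_t,f_1,\dots,f_{t-1}$. The number of these vectors is bounded independently of $d$, so $\norm{\gamma_t-f_t}=o(1)$. Here $o(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$, uniformly over the method. By skew-symmetry, for $i=i_t$,
\begin{equation}
A_iq_t=\gamma_t-\sum_{s<t,\ i_s=i}\inner{\gamma_s,q_t}q_s=f_t-\sum_{s:\ i_s=i}\inner{f_s,q_t}q_s+o(1).
\label{eq:reveal}
\end{equation}
The last equality uses $f_s\perp q_t$ for $s\geq t$.

\emph{Step 4: comparison with a shift.} Let $V$ be the span of $u_0$ and all $q_t,f_t$. Define isometries $Q_1,\dots,Q_n$ of $V\oplus\ell^2$ as follows. Put $Q_iq_t=f_t$ when $i_t=i$. Let $Q_i$ map the orthogonal complement of $V_i$ isometrically into the $i$th of $n$ mutually orthogonal infinite-dimensional subspaces of $\ell^2$.

The ranges of the $Q_i$ are orthogonal to one another and to $u_0$. Hence $Q=n^{-1/2}\sum_iQ_i$ is an isometry with $Q^*u_0=0$, and the vectors $u_k=(-Q)^ku_0$ are orthonormal. By Lemma~\ref{lem:cut}(iii) we may assume $\norm y\leq2$. Since $y\in V_i$ for every $i$, equation \eqref{eq:reveal} gives
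\begin{equation}
H(y)=(Q-Q^*)y-\delta u_0+o(1),\qquad(Q-Q^*)y-\delta u_0\in V.
\label{eq:shift}
\end{equation}

Apply the Gram--Schmidt process to $u_0,q_1,f_1,q_2,f_2,\dots$. This gives an orthonormal basis of $V$ that contains $u_0$ and every $f_t$. Its other members are orthogonal to $u_0$ and to the range of $Q$, and hence to every $u_k$. Put
\[
\pi_k(t)=\inner{u_k,u_0}^2+\sum_{s\leq t}\inner{u_k,f_s}^2.
\]
Then $\inner{u_k,q_t}^2\leq\pi_k(t-1)$ and $\inner{u_k,y}^2\leq4\pi_k(\nu)$. Because $Q^*f_t=n^{-1/2}q_t$,
\[
\pi_{k+1}(t)\leq\pi_{k+1}(t-1)+\frac1n\pi_k(t-1).
\]
We have $\pi_0\equiv1$ and $\pi_k(0)=0$ for $k\geq1$. Pascal's rule therefore yields, for $k\geq m-1$,
\begin{equation}
\pi_k(\nu)\leq\binom\nu kn^{-k}\leq\Bigl(\frac{\mathrm e\nu}{kn}\Bigr)^k\leq4^{-k}.
\label{eq:speed}
\end{equation}

\emph{Step 5: the residual.} The unit vector $w=\delta(u_0+\dots+u_{m-1})$ satisfies $(Q-Q^*)w-\delta u_0=-\delta(u_{m-1}+u_m)$. Since $Q-Q^*$ is skew-adjoint, \eqref{eq:speed} gives
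\[
\inner{(Q-Q^*)y-\delta u_0,\,y-w}=\delta^2-\delta\inner{u_{m-1}+u_m,y}\geq\delta^2-6\delta2^{-m}\geq\tfrac34\delta^2.
\]
By \eqref{eq:shift}, the left-hand side is unchanged if $w$ is replaced by its projection $\bar x$ onto $V\subset\R^d$. Thus $\inner{H(y),y-\bar x}\geq\frac34\delta^2-o(1)$. Lemma~\ref{lem:cut}(iii) now gives the bound claimed in Step 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow by putting $L_i=L/N$ and $\alpha_i=\alpha$ in Theorem~\ref{thm:upper}. Theorem~\ref{thm:lowerM} gives the lower bound under (M), and Theorem~\ref{thm:lowerS} gives it under (S) for $\alpha<1$. For $\alpha=1$ the two rates have the same order, and $\mathcal R_{\mathrm S}\geq\mathcal R_{\mathrm M}$ because (M) implies (S).
\end{proof}

\section{Conclusion}

For summands with a common H\"older exponent and constant, and for budgets $K\geq C_\alpha N\ln(2N)$, we determined the dimension-free randomized complexity of \eqref{eq:main}. The optimal residual is of order
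\[
LD^\alpha N^{\alpha/2}K^{-(1+\alpha)/2}\quad\text{under (S)},\qquad
LD^\alpha\bigl(K^{-(1+\alpha)/2}+\sqrt N/K\bigr)\quad\text{under (M)}.
\]
If $\alpha<1$ and also $K\geq N^{1/(1-\alpha)}$, the second rate is that of a single operator, while the first is larger by the factor $N^{\alpha/2}$.

Our methods require the H\"older parameters, a distance bound and the budget in advance, and Algorithm~\ref{al:M} stores $N+1$ operator values. We have not determined the complexity for smaller budgets or for deterministic methods. For unequal summands, the bounds under (M) match up to the factor $(1+\ln N)^{3/2}$ in one term, and the bound under (S) is only an upper bound.

\appendix
\section{Properties of $g$ in Section~\ref{sec:lowerS}}
\label{sec:A}

\begin{proof}[Proof of Proposition~\ref{prop:g}]
For every $g\in(\R^N)^m$,
\[
\inner{Bg,g}=\frac\delta2\Bigl(\sum_kg_k^\parallel\Bigr)^2+\frac\delta4\norm g^2.
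\]
Thus $B$ is strongly monotone. The set $\mathcal D$ is compact and convex, so \eqref{eq:vi} has a unique solution. Adding the inequalities \eqref{eq:vi} for $z$ and $z'$ gives
\[
\inner{g(z)-g(z'),z-z'}\geq\frac\delta4\norm{g(z)-g(z')}^2.
\]
Hence $g$ is monotone and $(4/\delta)$-Lipschitz. Also, $\norm g\leq\sum_k\norm{g_k}\leq\sqrt2$ on $\mathcal D$. Below we write $g=g(z)$, $\lambda_k=g_k^\parallel$ and $W=Bg+b-z$.

(i) The function $\phi(v)=v^\parallel+\|v^\perp\|$ is $\sqrt2$-Lipschitz on $\R^N$. If $v$ is supported on $S$, then $|v^\parallel|\leq\frac12\norm v$, so $\phi(v)\geq0$. The hypotheses therefore give
\[
\phi(z_k)\geq-\sqrt{2N}\eta,\qquad\phi(z_l)\leq\sqrt{2N}\eta\quad(l>k).
\]
Suppose that $\lambda_l>0$ for some $l>k$. Choose $v\perp a$ with $\norm v\leq1$ and $\inner{v,z_k}=\|z_k^\perp\|$. Obtain $g'\in\mathcal D$ from $g$ by setting $g_l'=0$ and $g_k'=g_k+\lambda_l(a+v)$. Then \eqref{eq:vi} gives $\inner{W_k,a+v}\geq\inner{W_l,g_l}/\lambda_l$. On the other hand, $\|g_k^\perp\|\leq\lambda_k$ and $\|g_l^\perp\|\leq\lambda_l$ imply
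\begin{align*}
\inner{W_k,a+v}&\leq\delta\sum_{j\leq k}\lambda_j+3k\sqrt N\eta-\phi(z_k),\\
\inner{W_l,g_l}/\lambda_l&\geq\delta\sum_{j<l}\lambda_j+3l\sqrt N\eta-\phi(z_l).
\end{align*}
It follows that $3\sqrt N\eta\leq\phi(z_l)-\phi(z_k)\leq2\sqrt{2N}\eta$, which is false. Thus $\lambda_l=0$, and hence $g_l=0$.

Next, vary only $g_k^\perp$ in \eqref{eq:vi}. This shows that $g_k^\perp$ is the projection of $4z_k^\perp/\delta$ onto the ball of radius $\lambda_k$. Therefore $g_k^\perp=\theta z_k^\perp$ for some $\theta\in[0,4/\delta]$. For $j,j'\notin S$ we obtain
\[
|g_{k,j}-g_{k,j'}|=\theta|z_{k,j}-z_{k,j'}|\leq8\eta/\delta.
\]

(ii) Take $g'=(0,\dots,0,a)$ in \eqref{eq:vi}. Since $\inner{Bg+b,g}\geq0$,
\[
\inner{g,z}\geq z_m^\parallel-\inner{(Bg+b)_m,a}\geq-\sqrt N\eta-\delta-3m\sqrt N\eta\geq-\tfrac32\delta.
\]
Adding $\inner{g,-\bar z}=2\delta$ completes the proof.
\end{proof}

\end{document}
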